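# Optimal Coresets for AUC: Fewer than 1/ε Points on Continuous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the size of coresets that preserve the area under the ROC curve (AUC) of every linear score in a fixed dimension $d\ge 2$. On arbitrary data it is $\epsilon^{-2+2/d}$. If the points are drawn independently from square-integrable densities on a bounded region, and neither class is smaller than the coreset, it drops to $\epsilon^{-1+1/(2d-1)}$. No smoothness is assumed, yet in every dimension this improves on uniform sampling more than quadratically. One polynomial-time algorithm attains both bounds without knowing the densities. In contrast, the F1 score and the Matthews Correlation Coefficient need about $\epsilon^{-2+2/(d+1)}$ points even on uniformly distributed data.

## 1 Introduction

Classifiers are often judged by measures that are not sums over the data points. The F1 score, the Matthews Correlation Coefficient (MCC) and AUC are the usual examples. A coreset for such a measure is a small weighted subset on which every model gets nearly its true score. Malaviya, Dasgupta and Chhaya (2024) began the study of these coresets. They obtained size of order $\epsilon^{-2}$ for F1 and MCC by stratified uniform sampling, argued that little more can be expected, and left AUC open.

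We show that for AUC non-decomposability is an advantage. A coreset with $m$ points in each class contains $m^2$ comparisons. If these behaved like independent samples, the error would be about $1/m$. They do not, because the ranks of the individual points contribute a first-order error of about $m^{-1/2}$, and there is one such error for every direction. Our main observation is that, when the features have densities, all the rank functions lie very close to one low-dimensional space. The first-order errors can then be cancelled together.

The paper makes three contributions.

1. **A construction.** On arbitrary data we obtain size $\tilde O(\epsilon^{-2+2/d})$. On continuous data whose smaller class has $n_0$ points, we obtain
$$\tilde O\Big(\epsilon^{-1+\frac1{2d-1}}+(n_0\epsilon^2)^{-1+\frac1d}\Big).$$
The first term dominates once $n_0\ge\epsilon^{-1+1/(2d-1)}$.
2. **Matching lower bounds.** The first bound is optimal up to logarithmic factors. So is the second, for every $n_0$ up to the order of that crossover. This holds even if the coreset may use synthetic points.
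3. **A separation.** On continuous data, F1 and MCC still need $\tilde\Omega(\epsilon^{-2+2/(d+1)})$ points. As $d$ grows their exponent tends to 2, while that of AUC stays below 1.

Sections 2 and 3 fix notation and review earlier work. Section 4 proves the lower bounds. Section 5 gives the construction with a deterministic error bound, and Section 6 derives the coreset sizes from it.

## 2 Background

The dimension $d\ge2$ is fixed, $k=d-1$, and $B$ is the unit ball of $\mathbb R^d$. Positive constants $c,C$ depend only on $d$ and may change from line to line. The notations $\tilde O,\tilde\Omega$ hide such constants and powers of $\log(K/\epsilon)$, with $K$ as in Definition 2.2 and $K=1$ for arbitrary data.

Let $Y^+,Y^-\subset\mathbb R^d$ be the two classes, let $\mu,\nu$ be the uniform distributions on them, and let $n_0=\min(|Y^+|,|Y^-|)$. For AUC, a query is a unit vector $q$. Put $\theta(s)=1,\tfrac12,0$ for $s>0$, $s=0$, $s<0$ respectively. For probability measures $a,b$, define
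$$AUC_{a,b}(q)=\iint\theta\big(q\cdot(x-y)\big)\,da(x)\,db(y).$$
The AUC of the data is $AUC_{\mu,\nu}$. For F1 and MCC, a query is a halfspace, and
$$F_1=\frac{2tp}{2tp+fp+fn},\qquad MCC=\frac{tp\cdot tn-fp\cdot fn}{\sqrt{(tp+fp)(tp+fn)(tn+fp)(tn+fn)}},$$
with $0/0=0$. On a weighted set, counts become total weights. For AUC the weights are normalized within each class.

**Definition 2.1 (Coreset).** An $\epsilon$-coreset for a measure $M$ is a nonnegatively weighted subset of the data whose value $\widetilde M$ satisfies $|\widetilde M(q)-M(q)|\le\epsilon$ for every query $q$. A *synthetic* coreset may use arbitrary labeled points of $\mathbb R^d$.

An AUC coreset has relative error at most $2\epsilon$ on all queries with AUC at least $1/2$, and these include the optimum. It is therefore also a weak coreset in the sense of Malaviya et al.

**Definition 2.2 (Continuous data).** For $K\ge1$, a random dataset with fixed labels is *$K$-continuous* if its points are independent and each has a density on $B$ of $L^2$ norm at most $K$.

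This covers i.i.d. samples from bounded densities, however irregular. It also covers adversarial points perturbed by uniform noise of radius $\sigma$, with $K=O(\sigma^{-d/2})$.

We use three standard facts.

* **Sign patterns** (Matoušek 2002, Ch. 6). Any $N$ polynomials of degree at most 4 in $v$ variables take at most $(CN)^v$ sign patterns, zeros included. Any $N$ linear forms on $\mathbb R^d$ take $O(N^k)$.
* **Nets** (Haussler and Welzl 1987). Given a probability measure and a family of bounded VC dimension, some $O(\gamma^{-1}\log(2/\gamma))$ points meet every member of measure more than $\gamma$.
* **Small balls** (Rudelson and Vershynin 2013, Cor. 2.4). Let $\Pi$ be an orthogonal projection of rank $r$ and $\chi$ a uniform sign vector. For every $u$, $\Pr[\|\Pi\chi-u\|<\sqrt r/2]\le2e^{-cr}$.

## 3 Related Work

Most classification coresets concern decomposable losses (Munteanu et al. 2018; Mai, Musco and Rao 2021; Alishahi et al. 2026). For AUC, uniform convergence gives sample sizes of order $\epsilon^{-2}$ (Agarwal et al. 2005; Clémençon, Lugosi and Vayatis 2008). Replacing each class by an optimal $\epsilon$-approximation for halfspaces gives $O(\epsilon^{-2+2/(d+1)})$ points (Matoušek 1995). This is the best earlier bound we know, and halfspace approximations cannot improve on it even for uniform data (Alexander 1990).

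The split of AUC into first-order terms and a smaller remainder is Hoeffding's (1948) decomposition. For a single two-sample statistic, Gopalan et al. (2025) correct the first-order terms to reduce communication from $\epsilon^{-2}$ to about $\epsilon^{-1}$. A coreset has to do this for all directions with one set of weights.

Several of our tools are borrowed. Low-rank structure is used to select points by Hayakawa, Oberhauser and Lyons (2022) and by Carrell et al. (2025). Repeated reweighting by partial colorings follows Reis and Rothvoss (2020). Our distance $\Delta$ restates the sensitive approximations of Brönnimann, Chazelle and Matoušek (1999). Inequality (3) below is a form of the smoothing property of the Radon transform (Natterer 1986). Lemma 4.1 is a version of Alexander's inequality, and the eigenvalue count in Lemma 4.2 follows the trace bound of Chazelle and Lvov (2001).

## 4 Lower Bounds

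All lower bounds use one model $\mathcal U$. The positives are uniform on $[0,1]^d$, the negatives are uniform on $[-3,3]^k\times[-2,-1]$, and all points are independent. After scaling, these data are $O(1)$-continuous.

For $1\le p\le d$, fix a nonzero smooth function $\psi$ with $|\psi|\le1$ and compact support in $(0,1)^p$. Cut $[0,1]^p$ into $\ell^p$ equal cells and define
$$h(s)=\big(\psi(\ell s-z)\big)_{z\in\{0,\dots,\ell-1\}^p}.$$
Then $\|h(s)\|\le1$, and $\langle h(s),h(s')\rangle=0$ unless $s$ and $s'$ share a cell.

**Lemma 4.1.** *Let $e$ be a finitely supported signed measure on $[-4,4]^p$ of total mass zero. Suppose $|e(H)|\le\epsilon$ for every halfspace $H$ whose boundary avoids the support. Then $\|\int h\,de\|\le C\sqrt\ell\,\epsilon$.*

*Proof.* For a unit vector $u$, the function $\tau\mapsto e\{s:u\cdot s\le\tau\}$ has support of bounded length and is at most $\epsilon$ in absolute value almost everywhere. Its Fourier transform at $\lambda$ is $\hat e(\lambda u)/(i\lambda)$. Plancherel's theorem and polar coordinates give
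$$\int|\hat e(\xi)|^2|\xi|^{-p-1}d\xi\le C\epsilon^2.$$
Let $\Psi=\langle\alpha,h\rangle$ for a unit vector $\alpha$. The bumps have disjoint supports, so $\|\Psi\|_2^2\le C\ell^{-p}$, and each derivative of $\Psi$ of order $p$ has squared norm at most $C\ell^{p}$. Hence
$$\int|\hat\Psi|^2|\xi|^{p+1}d\xi\le\ell^{p+1}\int|\hat\Psi|^2\big(1+|\xi/\ell|^{2p}\big)d\xi\le C\ell.$$
Fourier inversion and Cauchy–Schwarz give $|\int\Psi\,de|\le C\sqrt\ell\,\epsilon$. Maximize over $\alpha$. ∎

**Lemma 4.2.** *Let $M$ be AUC, $F_1$ or MCC. Draw $n\ge C$ positives and at most $n$ negatives from $\mathcal U$, and let $\epsilon\ge n^{-2}$. Let $V$ be a map from $[0,1]^d$ to a Euclidean space, which may depend on the negatives. Assume that, for some $t>0$ and independent positives $x,x'$,*
$$\mathbb E\|V(x)\|^2\ge c_1t,\qquad\mathbb E\|V(x)\|^4\le C_1t^2,\qquad\mathbb E\langle V(x),V(x')\rangle^2\le C_1t^2/n.\tag1$$
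*Assume also that any two positive classes $P,P'\subset[0,1]^d$ of size $n$, whose values of $M$ with the same negatives agree within $3\epsilon$ on all queries, satisfy*
$$\Big\|\sum_{x\in P}V(x)-\sum_{x\in P'}V(x)\Big\|\le c_2\sqrt{nt}.\tag2$$
*Here $c_1,C_1$ depend only on $d$, and $c_2$ is sufficiently small in terms of them. Then, with probability at least $c$, every synthetic $\epsilon$-coreset has at least $cn/\log n$ points.*

*Proof.* Draw $2n$ independent candidate positives $x_i^{+1},x_i^{-1}$ and a uniform $\chi\in\{\pm1\}^n$. The set $P_\chi=\{x_i^{\chi_i}\}$ has the law of the positive class. Let $G$ be the Gram matrix of the vectors $\frac12(V(x_i^{+1})-V(x_i^{-1}))$. For large $n$, (1) gives
$$\mathbb E\operatorname{tr}G\ge cnt,\qquad\mathbb E(\operatorname{tr}G)^2\le Cn^2t^2,\qquad\mathbb E\operatorname{tr}(G^2)\le Cnt^2.$$
By the Paley–Zygmund and Markov inequalities, with constant probability both $\operatorname{tr}G\ge2c_3nt$ and $\operatorname{tr}(G^2)\le Cnt^2$, for a constant $c_3>0$. Fix candidates and negatives for which this holds.

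The eigenvalues of $G$ that are at least $c_3t$ sum to at least $c_3nt$. By Cauchy–Schwarz, their number $r$ is at least $cn$. Let $\Pi$ project onto their eigenvectors. For $P_\chi$ and $P_{\chi'}$, the left side of (2) is at least $\sqrt{c_3t}\,\|\Pi(\chi-\chi')\|$. For small $c_2$, (2) therefore forces $\|\Pi(\chi-\chi')\|<\sqrt r/2$. By the small-ball bound, for each $\chi'$ this holds for at most a fraction $2e^{-cn}$ of all $\chi$.

Next we count coresets. Choose a set $Q$ of at most $n^C$ queries that realizes every way of classifying the fixed points or, for AUC, of ordering them with ties. Define the *type* of a coreset as $(\lfloor\widetilde M(q)/\epsilon\rfloor)_{q\in Q}$. For a coreset of $m\le n$ points, zero weights allowed, the type is determined by:

* the $m$ labels;
* the signs of at most $m^2|Q|$ affine functions of the $md$ coordinates;
* given these, the signs of $O(|Q|/\epsilon)$ polynomials of degree at most 4 in the $m$ weights.

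So there are at most $n^{Cm}$ types.

If $P_\chi$ and $P_{\chi'}$ have $\epsilon$-coresets of the same type, their values agree within $3\epsilon$ on $Q$, and hence on all queries. Thus the fraction of $\chi$ that admit an $m$-point coreset is at most $2n^{Cm}e^{-cn}$. This is below $1/2$ when $m$ is at most a small constant times $n/\log n$. ∎

### 4.1 Lower bound for AUC coresets

**Theorem 4.3.** *Draw $n\ge C$ positives and $t$ negatives from $\mathcal U$, where $1\le t\le n$. Let $\epsilon=c\,(nt)^{-1/2}n^{-1/(2k)}$. With probability at least $c$, every synthetic $\epsilon$-coreset for AUC has at least*
$$cn/\log n=\tilde\Omega\big((t\epsilon^2)^{-1+1/d}\big)$$
*points. This is $\tilde\Omega(\epsilon^{-2+2/d})$ for $t=1$, and $\tilde\Omega(\epsilon^{-1+1/(2d-1)})$ for $t=n$.*

*Proof.* Write $x=(\bar x,x_d)$, and define the slope of a positive–negative pair by
$$s(x,y)=\frac{\bar x-\bar y}{x_d-y_d}\in[-4,4]^k.$$
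If $q$ is a positive multiple of $(u,-\tau)$, then $q\cdot(x-y)$ has the sign of $u\cdot s(x,y)-\tau$. So AUC records the mass of halfspaces under the empirical distribution $\rho$ of the $nt$ slopes.

Since $1\le x_d-y_d\le3$, the slope has two properties.

* Given $x$, its density is constant on $[0,1]^k$, with a value in $[6^{-k},1]$.
* Given $y$, its density is at most $3^k$.

Take $p=k$, $\ell=\lceil n^{1/k}\rceil$, and $\psi$ of integral zero. Write $h(x,y)=h(s(x,y))$ and $V(x)=\sum_{j\le t}h(x,y_j)$, where the $y_j$ are the negatives. By the first property, $\mathbb E_yh(x,y)=0$ and $\mathbb E_y\|h(x,y)\|^2\ge c$ for every $x$. Hence $\mathbb E\|V(x)\|^2\ge ct$.

Expand
$$\langle V(x),V(x')\rangle=\sum_j\langle h(x,y_j),h(x',y_j)\rangle+\sum_{i\ne j}\langle h(x,y_i),h(x',y_j)\rangle=:S_1+S_2.$$
Fix $x$ and $x'$, possibly equal. Two terms of $S_2$ are orthogonal unless they use the same pair $\{i,j\}$. Each is bounded by 1 and is nonzero with probability at most $1/n$. So $\mathbb ES_2^2\le2t^2/n$. Since $|S_1|\le t$, taking $x'=x$ gives the second bound in (1).

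For independent $x,x'$, the second property shows that each term of $S_1$ is nonzero with probability at most $3^k/n$. So $\mathbb ES_1^2\le3^kt^2/n$, which gives the third bound in (1).

Finally, $\sum_{x\in P}V(x)=nt\int h\,d\rho$. By Lemma 4.1, the left side of (2) is at most $Cnt\sqrt\ell\,\epsilon$. This is at most $c_2\sqrt{nt}$ by the choice of $\epsilon$, so Lemma 4.2 applies. ∎

Very large samples can lower the exponent only slightly.

**Proposition 4.4.** *Fix a small $\epsilon$ and let both class sizes tend to infinity in $\mathcal U$. With probability tending to one, every $\epsilon$-coreset for AUC has $\Omega(\epsilon^{-1+1/d})$ points.*

*Proof.* Fix $m$. Take $p=k$, $\ell=\lceil(2m^2)^{1/k}\rceil$ and $\psi\ge0$. By the law of large numbers, with probability tending to one every coordinate of $\int h\,d\rho$ is at least $c\ell^{-k}$. A coreset with at most $m$ points has at most $m^2$ slopes, so it misses the interior of at least half the cells. Lemma 4.1 then gives $c\ell^{-k}\le C\ell\epsilon^2$, that is, $m\ge c\epsilon^{-k/d}$. ∎

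### 4.2 Lower bound for $F_1$ and MCC coresets

**Theorem 4.5.** *Draw $n\ge C$ points of each class from $\mathcal U$, and let $\epsilon=c\,n^{-1/2-1/(2d)}$. For each of $F_1$ and MCC, with probability at least $c$, every synthetic $\epsilon$-coreset has $\tilde\Omega(\epsilon^{-2+2/(d+1)})$ points.*

*Proof.* Put $u=tp/n$, $v=fp/n$ and $s=u+v$. Then $F_1=2u/(1+s)$, so $\partial_uF_1\ge2/9$. Also $MCC=(u-v)/\sqrt{s(2-s)}$, which is continuous on $[0,1]^2$. Let $\tau=\min(s,2-s)$, so that $|u-v|\le\tau$. For $\tau>0$,
$$\partial_uMCC=\frac{s(2-s)-(u-v)(1-s)}{(s(2-s))^{3/2}}\ge\frac{\tau}{(\tau(2-\tau))^{3/2}}\ge\frac12.$$
With the negatives fixed, agreement of either measure within $3\epsilon$ therefore forces agreement of $u$ within $14\epsilon$ on every halfspace.

Take $p=d$, $\ell=\lceil n^{1/d}\rceil$ and $V=h$. Then (1) holds with $t=1$. By Lemma 4.1, the left side of (2) is at most $Cn\sqrt\ell\,\epsilon\le c_2\sqrt n$. Apply Lemma 4.2. ∎

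## 5 Coreset for AUC

The construction relies on the partial coloring theorem of Lovett and Meka (2015), in its deterministic form.

**Theorem 5.1 (Levy, Ramadas and Rothvoss 2017).** *Let $v_j\in\mathbb R^N$ and $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le N/64$. In polynomial time one can find $z\in[-1,1]^N$, with at least $N/2$ coordinates equal to $\pm1$, such that $|\langle v_j,z\rangle|\le C\lambda_j\|v_j\|$ for all $j$.*

A *wedge* is an intersection of two halfspaces, each open or closed. For nonnegative measures $a,b$, put
$$\Delta(a,b)=\sup_{R\text{ a wedge}}\big|\sqrt{a(R)}-\sqrt{b(R)}\big|.$$
This satisfies the triangle inequality. A *subdensity* is a nonnegative $g\in L^2(B)$ with $\int g\le1$, which we also regard as a measure. The zero function is allowed.

The main theorem bounds the error by the distance from the two classes to subdensities.

**Theorem 5.2.** *Let $\mu,\nu$ be probability measures, each supported on at most $n\ge2$ points of $B$, and let $m\ge1$. A deterministic polynomial-time algorithm finds probability measures $a,b$, each on at most $m$ points of the respective support, such that for all subdensities $g^+,g^-$,*
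$$\sup_q|AUC_{a,b}(q)-AUC_{\mu,\nu}(q)|\le\frac{(C\log n)^C}{m^{1/2+1/(2k)}}\left(\Delta(\mu,g^+)+\Delta(\nu,g^-)+\frac{1+\|g^+\|_2+\|g^-\|_2}{\sqrt m}\right).$$

The algorithm is not given $g^+$ or $g^-$. For the proof, define the *rank functions* of a signed measure $b$ by
$$f^b_q(x)=\int\theta\big(q\cdot(x-y)\big)\,db(y).$$
Say that a family of functions has *$r$-width at most $\omega$* if the following holds. For every nonempty finite subset $S$ of the domain, there is a subspace of $\mathbb R^S$ of dimension at most $r$ whose root-mean-square distance from each member is at most $\omega$.

**Lemma 5.3.** *Let $b$ be a probability measure on $B$, let $g$ be a subdensity, and let $r\ge2$ be an integer. The functions $f_q^b$ on $B$ have $(Cr\log^{d+1}r)$-width at most*
$$C\,r^{-1/(2k)}\Big(\Delta(b,g)+\frac{\|g\|_2}{\sqrt r}\Big).$$

*Proof.* Write $f^b_q=f^g_q+f^{b-g}_q$. We find a subspace for each part and take their sum.

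*Step 1: few directions are rough at any one frequency.* For $|s|\le2$,
$$\theta(s)=\frac12+\frac2\pi\sum_{j\ge1\text{ odd}}\frac{\sin js}{j},$$
and the partial sums are uniformly bounded. So on $B$ we have $f_q^g=\frac12\int g+\sum_{T=1,2,4,\dots}f_{q,T}$, where
$$f_{q,T}(x)=\frac2\pi\sum_{\substack{T\le j<2T\\ j\text{ odd}}}\frac1j\operatorname{Im}\int e^{ijq\cdot(x-y)}g(y)\,dy.$$
By Cauchy–Schwarz,
$$\|f_{q,T}\|_\infty^2\le\frac1T\sum_{T\le j<2T}|\hat g(jq)|^2.$$

Let $\mathcal N_T$ be a maximal $1/T$-separated set of unit vectors. It has at most $CT^k$ elements, and the caps of radius $1/T$ around them cover the sphere. For $v\in\mathcal N_T$, let $A_v$ be the supremum of $\|f_{q,T}\|_\infty$ over the cap of $v$.

The points $jv$, for $T\le j<2T$ and $v\in\mathcal N_T$, are 1-separated. Moreover $\|jq-jv\|\le2$ for $q$ in the cap of $v$. The Sobolev inequality gives
$$\sup_{\|\xi-jv\|\le2}|\hat g(\xi)|^2\le C\sum_{|\alpha|\le d}\int_{\|\xi-jv\|\le3}|\partial^\alpha\hat g(\xi)|^2d\xi.$$
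The balls of radius 3 have bounded overlap. Since $g$ is supported in $B$, Plancherel's theorem gives $\|\partial^\alpha\hat g\|_2=C\|y^\alpha g\|_2\le C\|g\|_2$. Summing over $j$ and $v$,
$$\sum_{v\in\mathcal N_T}A_v^2\le\frac{C\|g\|_2^2}{T}.\tag3$$

*Step 2: each cap costs few dimensions.* For $q$ in the cap of $v$, factor
$$e^{ijq\cdot(x-y)}=e^{ijv\cdot(x-y)}\,e^{ij(q-v)\cdot(x-y)}.$$
The last exponent has modulus at most 4. Replace that factor by its Taylor polynomial of degree $D=O(\log r)$, with error at most $r^{-2}$. This changes $f_{q,T}$ by at most $r^{-2}\int g\le Cr^{-2}\|g\|_2$. The result is a polynomial in $q-v$ whose coefficients are real functions of $x$ that do not depend on $q$. These coefficients span a space of dimension at most $(D+1)^d$.

*Step 3: the subspace for $f^g_q$.* For each dyadic $T\le r^2$, select the $r$ caps with the largest $A_v$, or all caps if there are fewer. Their spaces from Step 2, together with the constants, span a space of dimension $O(r\log^{d+1}r)$. Fix $q$, and for each $T$ choose a cap containing it. There are three cases.

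* If the cap is selected, $f_{q,T}$ is within $Cr^{-2}\|g\|_2$ of the space.
* If $T\le r^2$ and the cap is not selected, then $|\mathcal N_T|>r$, so $T\ge cr^{1/k}$. By (3), $\|f_{q,T}\|_\infty\le C\|g\|_2/\sqrt{rT}$.
* If $T>r^2$, then (3) gives $\|f_{q,T}\|_\infty\le C\|g\|_2/\sqrt T$.

Summing over $T$ shows that $f_q^g$ is within $C\|g\|_2\,r^{-1/2-1/(2k)}$ of the space, uniformly on $B$.

*Step 4: the subspace for $f_q^{b-g}$.* Let $\eta=\Delta(b,g)$. For two queries put
$$Z(q,q')=\{z:\operatorname{sgn}(q\cdot z)\ne\operatorname{sgn}(q'\cdot z)\},\qquad Z_x=\{y:x-y\in Z(q,q')\}.$$
Since $\theta(s)=\frac12(1_{s>0}+1_{s\ge0})$, the difference $f_q^{b-g}(x)-f_{q'}^{b-g}(x)$ is a sum of four terms $\pm\frac12(b-g)(R)$, where each $R\subset Z_x$ is a wedge. Also $|(b-g)(R)|\le\eta(\sqrt{b(R)}+\sqrt{g(R)})$. Therefore
$$\big|f_q^{b-g}(x)-f_{q'}^{b-g}(x)\big|^2\le8\eta^2\,(b+g)(Z_x).\tag4$$

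Given $S$, consider the law of $x-y$, where $x$ is uniform on $S$ and $y$ is drawn independently in proportion to $b+g$. Take a $\gamma$-net for the sets $Z(q,q')$ under this law, with $\gamma=r^{-1/k}$. The net has $O(r^{1/k}\log r)$ points, so the queries take $O(r\log^kr)$ sign patterns on it. Keep one query for each pattern.

If $q'$ is the query kept for the pattern of $q$, then $Z(q,q')$ misses the net. The average of (4) over $x\in S$ is then at most $16\eta^2\gamma$. So the span of the kept functions $f_{q'}^{b-g}$ is within $4\eta r^{-1/(2k)}$ of every $f_q^{b-g}$. ∎

The next lemma turns small width into a coreset. It also keeps the coreset close to the input on wedges, which is what allows the second class to be reduced after the first.

**Lemma 5.4.** *Let $a_0$ be a probability measure on a finite set. Let $\mathcal F$ be a family of functions on this set with $r$-width at most $\omega$, and let $\mathcal R$ be a family of subsets. Suppose $|\mathcal F|,|\mathcal R|\le2^L$ and $m\ge512rL$, where $r,L$ are positive integers. In polynomial time, and without knowing $\omega$, one can find a probability measure $a$ on at most $m$ points of the support such that*
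$$\Big|\int f\,d(a-a_0)\Big|\le C\omega\sqrt{L/m},\qquad\big|\sqrt{a(R)}-\sqrt{a_0(R)}\big|\le C\sqrt{L/m}$$
*for all $f\in\mathcal F$ and $R\in\mathcal R$.*

*Proof.* Start with $a=a_0$ and repeat the following while the support has size $s>m$. Let $S$ consist of its $\lceil s/2\rceil$ lightest points. Each has weight $a_i\le2/s$.

First find a subspace. The top $r$ singular vectors of the restrictions $f|_S$ span the $r$-dimensional subspace of least mean squared distance, and that mean is at most $\omega^2|S|$. So the closer half of the functions have squared Euclidean distance at most $2\omega^2|S|$. Remove them and repeat. After at most $L+1$ rounds, the sum $W$ of the subspaces found has dimension at most $r(L+1)$. Every residual $f^\perp=f|_S-\Pi_W(f|_S)$ satisfies $\|f^\perp\|^2\le2\omega^2|S|$.

Apply Theorem 5.1 in $\mathbb R^S$ to the following vectors:

* $(a_iu_i)_i$ with $\lambda=0$, where $u$ ranges over a basis of $W$ and the all-ones vector;
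* $(a_if_i^\perp)_i$ for $f\in\mathcal F$, and $(a_i1_R(i))_i$ for $R\in\mathcal R$, with $\lambda=4\sqrt{L+1}$.

Its hypothesis holds because $r(L+1)+2\le|S|/64$. After replacing $z$ by $-z$ if necessary, at least $|S|/4$ coordinates equal $-1$. Put $a_i'=a_i(1+z_i)$ on $S$, and leave the other weights unchanged. Then $a'$ is a probability measure on at most $7s/8$ points.

The component of $f$ in $W$ causes no error, so
$$\Big|\int f\,d(a'-a)\Big|\le C\sqrt L\cdot\frac2s\,\|f^\perp\|\le C\omega\sqrt{L/s}.$$
Likewise $|a'(R)-a(R)|\le C\sqrt{L\,a(R)/s}$, which implies $|\sqrt{a'(R)}-\sqrt{a(R)}|\le C\sqrt{L/s}$. The successive values of $s$ exceed $m$ and decrease geometrically, so summing these errors proves the lemma. ∎

*Proof of Theorem 5.2.* We may assume $m\le n$. The queries order the support points in at most $n^C$ ways, and wedges cut out at most $n^C$ subsets of them. Both collections can be listed in polynomial time, and we may take $L=O(\log n)$.

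Put $r=\lfloor cm/\log^{d+2}n\rfloor$. If $r<2$, the claimed bound exceeds 1 and there is nothing to prove. Otherwise the dimension in Lemma 5.3 is at most $m/(512L)$, so Lemma 5.4 applies.

Apply Lemma 5.4 to $\mu$, with the functions $f^\nu_q$ and all wedges. By Lemma 5.3, the resulting measure $a$ satisfies
$$|AUC_{a,\nu}(q)-AUC_{\mu,\nu}(q)|\le C\sqrt{L/m}\;r^{-1/(2k)}\Big(\Delta(\nu,g^-)+\frac{\|g^-\|_2}{\sqrt r}\Big).$$
It also satisfies $\Delta(a,g^+)\le\Delta(\mu,g^+)+C\sqrt{L/m}$.

For every $b$ we have $AUC_{a,b}(q)=\int f^a_{-q}\,db$. Apply Lemma 5.4 to $\nu$, with the functions $f^a_{-q}$. By Lemma 5.3 again, the resulting measure $b$ satisfies
$$|AUC_{a,b}(q)-AUC_{a,\nu}(q)|\le C\sqrt{L/m}\;r^{-1/(2k)}\Big(\Delta(a,g^+)+\frac{\|g^+\|_2}{\sqrt r}\Big).$$
Adding the two errors gives the theorem. ∎

## 6 Coreset Size for Arbitrary and Continuous Data

To remove the dependence on $n$ we use the sampling bound for sensitive approximations (Har-Peled and Sharir 2011, Thm. 2.13 in the arXiv version). It says that the empirical measure $\mu'$ of $O(\eta^{-2}\log(1/(\eta\delta)))$ independent draws from $\mu$ satisfies, with probability at least $1-\delta$,
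$$|\mu'(R)-\mu(R)|\le\tfrac\eta2\big(\sqrt{\mu(R)}+\eta\big)\quad\text{for all wedges }R.$$
This implies $\Delta(\mu',\mu)\le\eta$.

**Theorem 6.1.** *Let $0<\epsilon<1/4$. Stratified uniform sampling, followed by the algorithm of Theorem 5.2, runs in time $O(|Y^+|+|Y^-|)+\epsilon^{-C}$. With probability at least $1-\epsilon$ it returns an $\epsilon$-coreset for AUC of size*

1. *$\tilde O(\epsilon^{-2+2/d})$ on arbitrary data;*
2. *$\tilde O\big((K/\epsilon)^{1-1/(2d-1)}+(n_0\epsilon^2)^{-1+1/d}\big)$ on $K$-continuous data.*

*Proof.* Draw $O(\epsilon^{-2}\log(1/\epsilon))$ points from each class. With probability at least $1-\epsilon/2$, their empirical measures satisfy $\Delta(\mu',\mu)\le\epsilon/8$ and $\Delta(\nu',\nu)\le\epsilon/8$. The mass of every halfspace then changes by at most $\epsilon/4$ in each class, so AUC changes by at most $\epsilon/2$. Apply Theorem 5.2 to $\mu',\nu'$, and note that $\frac12+\frac1{2k}=\frac d{2k}$.

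For part 1, scale the data into $B$ and take $g^+=g^-=0$. The error is $\tilde O(m^{-d/(2k)})$, which is at most $\epsilon/2$ for some $m=\tilde O(\epsilon^{-2k/d})$.

For part 2, let $g^+$ be the average density of the $N=|Y^+|$ positives, so that $\|g^+\|_2\le K$. We claim that, with probability at least $1-\epsilon/4$,
$$\Delta(\mu,g^+)\le C\sqrt{\Lambda/N},\qquad\Lambda=\log(KN/\epsilon).\tag5$$

Round the normals and offsets of halfspaces to precision $\gamma=c/(KN)^2$. This gives a family of at most $(CKN)^C$ wedges such that, inside $B$, every wedge lies between two members whose difference has volume $O(\gamma)$. By Cauchy–Schwarz, that difference has $g^+$-mass at most $1/N$.

Bernstein's inequality and a union bound give, with the stated probability and for every member $R$ of the family,
$$|\mu(R)-g^+(R)|\le C\sqrt{g^+(R)\Lambda/N}+C\Lambda/N.$$
Hence $|\sqrt{\mu(R)}-\sqrt{g^+(R)}|\le C\sqrt{\Lambda/N}$. Passing to an arbitrary wedge adds at most $N^{-1/2}$, which proves (5).

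The right side of (5) is $\tilde O(N^{-1/2})$ if $N\le\epsilon^{-2}$, and $\tilde O(\epsilon)$ otherwise. Thus $\Delta(\mu',g^+)=\tilde O(\epsilon+n_0^{-1/2})$, and the same argument applies to the negatives. The error in Theorem 5.2 is therefore
$$\tilde O\Big(m^{-d/(2k)}\big(\epsilon+n_0^{-1/2}+Km^{-1/2}\big)\Big).$$
This is at most $\epsilon/2$ for some $m=\tilde O\big((K/\epsilon)^{2k/(2k+1)}+(n_0\epsilon^2)^{-k/d}\big)$. ∎

Theorem 4.3 with $t=1$ matches part 1. With $t=n_0$ it matches part 2, for constant $K$ and every $n_0\le c\,\epsilon^{-1+1/(2d-1)}$. At the top of this range the two terms have the same order, so neither exponent can be improved.

## 7 Conclusion

We have settled, up to logarithmic factors, the worst-case size of AUC coresets for linear scores in fixed dimension, on both arbitrary and continuous data. For F1 and MCC, uniform sampling is within a factor of about $\epsilon^{-2/(d+1)}$ of optimal on our balanced examples. For AUC on continuous data it can be beaten more than quadratically.

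The results are theoretical. The constants, the logarithmic powers and the exponent of the running time all grow with $d$. When both classes are far larger than the coreset, Proposition 4.4 and Theorem 6.1 place the exponent between $1-1/d$ and $1-1/(2d-1)$, and we have not determined it exactly. We also do not know whether average precision admits a similar gain.
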